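\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newtheorem*{cor}{Corollary}
\newtheorem*{examp}{Example}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{\textbf{Minimax estimation and normal inference for the intercept of the sample selection model:\\ an outcome-dependent bandwidth approach}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proposes an estimator for the intercept of the sample selection model whose bandwidth shrinks with the size of the outcome and is selected from the pattern of unselected observations. The estimator is proven to be asymptotically normal and asymptotically unbiased, with no smoothness condition on the selectivity bias and no comparison of the tails of the selection index and disturbance. When the outcome disturbance has $q>2$ moments, the minimax rate is determined for every distribution of the index and the selection disturbance. Under a mild condition on the first stage, the estimator attains this rate without knowledge of either distribution, and removing its bias costs an arbitrarily slowly growing factor. Under power-law designs, weighted averages with outcome-free weights are polynomially slower. The limit theorems of Pan (2023) are also extended to local polynomials of any order under weaker conditions.
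\end{abstract}

\section{Introduction}

In the sample selection model of Heckman (1979), the intercept of the outcome equation is needed to compare outcome levels across groups, and hence to compute treatment effects and wage gaps. Without a parametric law for the disturbances it is identified at infinity, from observations whose probability of selection is close to one (Chamberlain, 1986). Heckman (1990) and Andrews and Schafgans (1998) average the residuals of the observations whose selection index exceeds a threshold; see also Schafgans and Zinde-Walsh (2002). A good threshold depends on unknown tails, as does the rate of convergence (Khan and Tamer, 2010). For binary outcomes, Klein, Shen and Vella (2015) choose the retained observations from the data under tail restrictions.

A later line of work replaces the index by its rank, which turns the problem into regression at a boundary point. Goh (2018) reports the rate $n^{-p/(2p+1)}$ under $p$ derivatives, and Arulampalam, Corradi and Gutknecht (2023) develop local polynomial and propensity-based estimators for nonlinear models. Pan (2023), the starting point of this paper, proves asymptotic normality of local constant and local linear estimators at the rates $n^{-1/3}$ and $n^{-2/5}$ and derives plug-in bandwidths.

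The rank transformation does not remove the dependence on the tails. It moves that dependence into the assumption that the selectivity bias is differentiable at the boundary. This assumption fails in the Gaussian model with endogenous selection whenever the index varies no more than the selection disturbance. When it holds in that model, the derivatives in the plug-in formulas are zero and the stated rates can be improved.

This paper lets the bandwidth depend on the level of the outcome. A mean is an integral of tail probabilities. The probability of a rare outcome is estimated with little noise, so it can be estimated from fewer observations, closer to the boundary, where selection is weaker.

There are three contributions. First, the resulting estimator, with a data-driven bandwidth, has a centered normal limit with no smoothness or relative tail condition (Theorem \ref{T1}). Second, I find the minimax rate for every design and show that the estimator attains it (Theorem \ref{T2}), whereas the usual kernel estimators do not, even with the best nonrandom bandwidth (Theorem \ref{T3}). Third, for the case in which the bias is smooth, I extend Theorems 2 and 3 of Pan (2023) to any polynomial order, discontinuous kernels, random bandwidths and regressors with two moments (Theorem \ref{T4}). A combination of the two estimators is asymptotically at least as accurate as Pan's and retains the minimax guarantee up to a slowly growing factor.

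Several ingredients are borrowed. Bounding a bias by the share of missing outcomes goes back to Manski (1989). Armstrong (2014) derives rates for such bounds at the boundary, and Ma, Verchand, Gao and Samworth (2026) build confidence intervals that adapt to an unknown amount of missingness. Chaudhuri, Li and Courtade (2025) study mean estimation with \emph{known} unequal contamination probabilities and find that one threshold is optimal for bounded and univariate Gaussian data. Estimating the layers of a telescoping sum from samples of different sizes is the idea of multilevel Monte Carlo (Giles, 2008). The proofs use Le Cam's discretization of a preliminary estimator and the conditional independence of induced order statistics (Bhattacharya, 1974).

Section \ref{S2} describes the model and the existing estimators. Section \ref{S3} presents the new estimator and its theory, Section \ref{S4} treats local polynomial estimation, and Section \ref{S5} concludes. Proofs are in the Appendix.

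\section{The model and existing estimators}\label{S2}

\subsection{The model}

We observe $(Y_i,D_i,X_i,Z_i)$, $i\le n$, where
\[
D_i=1\{X_i'\beta_0>\varepsilon_i\},\qquad Y_i^*=\mu_0+Z_i'\theta_0+U_i,\qquad Y_i=D_iY_i^*,
\]
and $X_i\in\mathbb R^d$. The target is $\mu_0$. The index $W_i=X_i'\beta_0$ has distribution function $F_W$, and $\hat\beta,\hat\theta$ are preliminary estimators of the slopes.

\medskip\noindent\textbf{Assumption 1.} (i) The observations are i.i.d. (ii) $(\varepsilon,U)$ is independent of $(X,Z)$, $EU=0$ and $0<E|U|^q<\infty$. (iii) $E\|X\|^2+E\|Z\|^2<\infty$. (iv) $F_W$ is continuous and $F_W(w)<1$ for all $w$.

\medskip\noindent\textbf{Assumption 2.} (i) $\|\hat\beta-\beta_0\|+\|\hat\theta-\theta_0\|=O_p(n^{-1/2})$. (ii) $\hat\beta$ is a function of $(D_i,X_i)_{i\le n}$.

\medskip
Throughout Section \ref{S3}, $q>2$, as in Pan (2023). Assumption 2(ii) holds for every estimator computed from the selection equation alone, including all the first-stage estimators that Pan lists.

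Let $T_i=1-F_W(W_i)$ and $Q(t)=\inf\{w:\Pr(W>w)\le t\}$. Then $T_i$ is uniform, $W_i=Q(T_i)$ almost surely, and infinity corresponds to $t=0$. For $0<t<1$ define
\[
\pi(t)=\Pr(\varepsilon\ge Q(t)),\qquad G(t)=E[U\mid\varepsilon<Q(t)].
\]
These are the probability of not being selected and the selectivity bias at $T=t$. The function $\pi$ is nondecreasing. Put $\pi(t)=1$ for $t\ge1$, and put $G(t)=0$ if $t=0$ or $\pi(t)=1$. Pan's function $G$ is this one with $t$ replaced by $1-t$.

\subsection{Existing estimators}

For a given bandwidth, the estimators of Heckman (1990), Andrews and Schafgans (1998) and Pan (2023) have the form
\begin{equation}\label{lin}
\sum_{i:D_i=1}\omega_i(Y_i-Z_i'\hat\theta),\qquad \sum_{i:D_i=1}\omega_i=1,
\end{equation}
with weights measurable with respect to $\F=\sigma(D_i,X_i,Z_i:i\le n)$.

Pan's Theorems 2 and 3 take $G$ to be once and twice continuously differentiable up to $t=0$. They also require $E\|X\|^6<\infty$, a kernel with six continuous derivatives, a Lipschitz density of $W$, and further conditions on that density and on a conditional density of $W$. The bandwidth is nonrandom, with $nh_n^{13/5}\to\infty$ and $nh_n^3\to\infty$ respectively.

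\section{Kernel estimation with an outcome-dependent bandwidth}\label{S3}

Let $\tilde\beta$ be $\hat\beta$ with each coordinate rounded down to a multiple of $n^{-1/2}$. Let $[j]$ denote the observation with the $j$th largest value of $X_i'\tilde\beta$, with ties broken by label. Let $\bar Y$ be the average of $Y_i-Z_i'\hat\theta$ over all selected observations, and put $R_i=D_i(Y_i-Z_i'\hat\theta-\bar Y)$. For an integer $K\ge1$ define
\[
\varphi(y)=(1\vee|y|)^{q-2},\qquad L_K=K^{1/(2q-2)},\qquad m_K(y)=\lfloor K/\varphi(y)\rfloor .
\]
Note that $m_K(y)\ge1$ for $|y|\le L_K$. For $K\le n$, the estimator is
\begin{equation}\label{est}
\hat\mu_K=\bar Y+\int_0^{L_K}\frac1{m_K(y)}\sum_{j=1}^{m_K(y)}\bigl(1\{R_{[j]}>y\}-1\{R_{[j]}<-y\}\bigr)\,dy .
\end{equation}
At each level $y$, the integrand is a uniform-kernel regression on the rank, at the boundary, with bandwidth $m_K(y)/n$.

\subsection{Bandwidth selection}

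The largest possible effect of observation $[j]$ on $\hat\mu_K$ is of order $a_j(K)/\sqrt K$, where
\[
a_j(K)=\min\bigl\{1,\ (L_K^q/j)^{(q-1)/(q-2)}\bigr\}.
\]
The noise in $\hat\mu_K$ is of order $1/\sqrt K$. The observable quantity
\[
\Psi(K)=\sum_{j=1}^K a_j(K)(1-D_{[j]})
\]
therefore bounds the effect of the missing outcomes relative to the noise. Fix a nonincreasing tolerance $\eta:\mathbb N\to(0,1]$ and define
\begin{equation}\label{rule}
\hat K=\max\{K\le n:\ \Psi(K)+K/n\le\eta(K)\},\qquad \hat\mu=\hat\mu_{\hat K},
\end{equation}
with $\hat K=1$ if the set is empty. The term $K/n$ controls the effect of $\hat\theta$. No derivative, tail index or pilot bandwidth is estimated.

\subsection{Asymptotic property}

For a distribution function $F$ with a finite $q$th moment, let
\[
\sigma^2(F)=\iint\min\{\varphi(y),\varphi(y')\}\,[F(y\wedge y')-F(y)F(y')]\,dy\,dy'.
\]
Let $\sigma^2$ be its value at the law of $U-E[U\mid D=1]$. Let $\hat\sigma^2$ be its value at the empirical law of $R_{[1]},\dots,R_{[\hat K]}$.

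\begin{theorem}\label{T1}
Let Assumptions 1 and 2 hold with $q>2$, and let $\eta(K)\to0$ as $K\to\infty$. Then $\hat K\to_p\infty$, $\hat\sigma^2\to_p\sigma^2\in(0,\infty)$, and
\[
\sqrt{\hat K}\,(\hat\mu-\mu_0)/\hat\sigma\ \to_d\ N(0,1).
\]
\end{theorem}

The same tolerance, for instance $\eta(K)=1/\log(eK)$, gives a valid confidence interval for every law that satisfies the assumptions. No variable needs a density, $G$ may be discontinuous, and $\varepsilon$ may have a much heavier tail than $W$. Like Pan's theorems, Theorem \ref{T1} concerns a fixed law.

\subsection{Rate optimality}

Call $\beta_0$ and the laws of $(X,Z)$ and $\varepsilon$ the \emph{design}. Fix a design that satisfies Assumption 1(iii)--(iv). Let $\mathcal P$ contain all models with this design that satisfy Assumption 1 and $E|U|^q\le1$. Thus $\mu_0$, $\theta_0$ and the dependence between $U$ and $\varepsilon$ are unrestricted. Define
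\begin{gather*}
b_n(K)=\int_0^{L_K}\pi\Bigl(\frac K{n\varphi(y)}\Bigr)dy,\\
K_n=\max\{K\in\mathbb N:\sqrt K\,b_n(K)\le1\},\qquad \rho_n=K_n^{-1/2}.
\end{gather*}
For $n\ge2$ we have $1\le K_n<n$, since $b_n(1)\le1$ and $b_n(K)\ge1$ for $K\ge n$. The next condition ensures that the error in $\tilde\beta$ does not change the order of $\pi$.

\medskip\noindent\textbf{Assumption 3.} There are constants $\delta_n>0$ and $C_0\ge1$ such that $\max_i\|X_i\|=o_p(\sqrt n\,\delta_n)$ and
\[
\Pr(\varepsilon\ge Q(t)-\delta_n)\le C_0[\pi(C_0t)+1/n]\qquad\text{for }1/n\le t<1.
\]

This condition does not compare the two tails. It holds if the survival function $S$ of \emph{either} $\varepsilon$ or $W$ satisfies $S(w-\delta_n)\le C[S(w)+1/n]$ for all $w$. (For $W$, this gives $Q(t)-\delta_n\ge Q(2Ct)$ when $2Ct<1$.) One can take $\delta_n=1$ if the hazard rate of $S$ is eventually bounded. One can take $\delta_n=n^{-c/(4+2c)}$ if $E\|X\|^{2+c}<\infty$ and the hazard rate is eventually bounded by a power of $\log(1/S)$. Power, exponential, Weibull and Gaussian tails are all covered.

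\begin{theorem}\label{T2}
Let $q>2$.

(i) Under Assumption 3, along every sequence of models in $\mathcal P$ for which Assumption 2 holds,
\[
\sqrt{\hat K}\,(\hat\mu-\mu_0)=O_p(1),\qquad \hat K^{-1/2}=O_p\bigl(\rho_n/\eta(K_n)\bigr).
\]
In particular, $\hat\mu-\mu_0=O_p(\rho_n)$ if $\eta$ is constant.

(ii) There is $c_q>0$, depending only on $q$, such that for every design, every $n\ge2$ and every estimator $\tilde\mu$,
\[
\sup_{\mathcal P}\Pr(|\tilde\mu-\mu_0|\ge c_q\rho_n)\ge1/4 .
\]
This holds even if the design and $\theta_0$ are known.
\end{theorem}

Thus $\rho_n$ is the minimax rate, and not knowing the design costs no logarithmic factor. The interval from Theorem \ref{T1} is longer than $\rho_n$ by a factor of order at most $1/\eta(n)$, which may diverge as slowly as one likes. The next theorem shows that weights which ignore the outcomes cannot achieve this in general.

\begin{theorem}\label{T3}
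Let $q>2$. There is $c_q'>0$ such that, for every design, every $n$ and every $h\in(0,1)$, some model in $\mathcal P$ has the following property. Every estimator $\tilde\mu$ of the form (\ref{lin}), with $\hat\theta=\theta_0$, satisfies
\[
\Pr\Bigl(|\tilde\mu-\mu_0|\ge c_q'\min\{\pi(h)^{1-1/q},(nh)^{-1/2}\}\Bigr)\ge1/8 .
\]
The weights may be negative and may depend on the true model. The error counts as infinite when no observation is selected.
\end{theorem}

\begin{examp}
(i) If $\pi(t)\asymp t^a$ on $(0,1)$ for some $a>0$, then
\[
\rho_n\asymp\begin{cases}
n^{-a/(2a+1)}, & q>2+1/a,\\
n^{-a/(2a+1)}(\log n)^{1/(2a+1)}, & q=2+1/a,\\
n^{-a(q-1)/(q(a+1))}, & q<2+1/a.
\end{cases}
\]
The worst-case error of the estimators in Theorem \ref{T3} is at least of order $n^{-a(q-1)/(2a(q-1)+q)}$. This is polynomially larger than $\rho_n$ for all $a>0$ and $q>2$.

(ii) Let $W\sim N(0,a)$, and let $(\varepsilon,U)$ be standard bivariate normal with nonzero correlation. Then $G$ can have $p$ continuous derivatives up to zero only if $p<a$, and in that case they all vanish at zero. For any $q>2+1/a$, $\rho_n=n^{-a/(2a+1)+o(1)}$.

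(iii) If $\varepsilon$ is bounded above, then $\rho_n\asymp n^{-1/2}$.
\end{examp}

In case (ii), Pan's Theorem 2 does not apply for $a\le1$, and Pan's Theorem 3 does not apply for $a\le2$. Theorem \ref{T1} applies for every $a$. Moreover, $\rho_n$ is polynomially smaller than $n^{-p/(2p+1)}$ for every admissible $p$.

\section{Local polynomial estimation}\label{S4}

When $G$ is smooth although $\pi$ vanishes slowly, smoothness can give a rate better than $\rho_n$. In this section $[j]$ refers to the ordering by $X_i'\hat\beta$, without rounding. Put $\hat T_j=(j-1)/(n-1)$. In the absence of ties, this is one minus the empirical distribution function used by Pan. For an integer $p\ge0$, a kernel $k$ and a bandwidth $\hat h$, let
\[
\hat\gamma=\arg\min_{\gamma\in\mathbb R^{p+1}}\sum_{j=1}^nD_{[j]}\,k(\hat T_j/\hat h)\Bigl(Y_{[j]}-Z_{[j]}'\hat\theta-\sum_{r=0}^p\gamma_r\hat T_j^r\Bigr)^2 .
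\]
Its target is $\gamma^0=(\mu_0,G'(0),\dots,G^{(p)}(0)/p!)'$.

\medskip\noindent\textbf{Assumption 4.} (i) $W$ has a density with $f_W(w)\to0$ as $w\to\infty$. (ii) $k\ge0$ has bounded variation, vanishes outside $[0,1]$, and has positive integral. (iii) $G$ has $p+1$ continuous derivatives on some interval $[0,\delta]$. (iv) $nh_n/\log n\to\infty$ and $nh_n^{2p+3}=O(1)$.

\medskip
Let $z(x)=(1,x,\dots,x^p)'$ and $H_n=\mathrm{diag}(1,h_n,\dots,h_n^p)$. With integrals over $[0,1]$, put $\Gamma=\int zz'k$, $\Gamma^*=\int zz'k^2$ and $\nu=\int x^{p+1}zk$.

\begin{theorem}\label{T4}
Let Assumption 1 with $q=2$, Assumption 2(i) and Assumption 4 hold. Suppose that either

(a) Assumption 2(ii) holds and $\hat h$ is any statistic with $\hat h/h_n\to_p1$; or

(b) $\hat h=h_n$, $f_W$ is Lipschitz, and $\max_i\|X_i\|^2=o_p(nh_n)$.

\noindent Then
\[
\sqrt{nh_n}\Bigl[H_n(\hat\gamma-\gamma^0)-h_n^{p+1}\frac{G^{(p+1)}(0)}{(p+1)!}\Gamma^{-1}\nu\Bigr]\to_dN\bigl(0,\ EU^2\,\Gamma^{-1}\Gamma^*\Gamma^{-1}\bigr).
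\]
\end{theorem}

Pan's conditions give $\max_i\|X_i\|^2=o_p(n^{1/3})$ and $nh_n/n^{8/13}\to\infty$. Apart from the convention for ties, Pan's Theorems 2 and 3 are therefore the cases $p=0$ and $p=1$ of (b). Part (a) needs only two moments of $X$, allows $h_n$ to be almost as small as $1/n$, and covers ratio-consistent plug-in bandwidths. Both parts cover the Epanechnikov kernel, which Pan's simulations favor but which lacks the smoothness required in that paper.

The two approaches can be combined without knowing whether $G$ is smooth.

\begin{cor}
Let Assumptions 1--3 hold with $q>2$, let $\eta\equiv1$, and let $c_n\to\infty$. For any estimator $\tilde\mu$, let $\check\mu$ be the point of $[\hat\mu-c_n\hat K^{-1/2},\hat\mu+c_n\hat K^{-1/2}]$ nearest to $\tilde\mu$. Then
\[
\Pr(|\check\mu-\mu_0|\le|\tilde\mu-\mu_0|)\to1,\qquad \check\mu-\mu_0=O_p(c_n\rho_n).
\]
\end{cor}

If $\tilde\mu$ is the local linear estimator with $h_n\asymp n^{-1/5}$, the error of $\check\mu$ is $O_p(\min\{n^{-2/5},c_n\rho_n\})$ under Assumption 4. It remains $O_p(c_n\rho_n)$ when that assumption fails.

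\section{Conclusion}\label{S5}

Asymptotically normal estimation of the intercept does not require smoothness at the boundary or an ordering of the tails. The selection indicators determine how many observations can be used, and a bandwidth that decreases with the outcome level attains the minimax rate. The method takes $q$ as an input: any $q>2$ with $E|U|^q<\infty$ is valid, and optimality refers to that moment class. I have not treated adaptation to the best $q$, uniform coverage of the confidence interval, or finite-sample performance.

\section{Appendix}

Write $s_i=\Pr(D_i=0\mid X_i)=\pi(T_i)$. Let $W_{(1)}\ge\dots\ge W_{(n)}$ and $T_{(1)}\le\dots\le T_{(n)}$ be the order statistics. If the sample is ordered by $X_i'\beta$, then
\begin{equation}\label{sort}
\max_j|W_{[j]}-W_{(j)}|\le2\Delta,\qquad \Delta=\max_i|X_i'(\beta-\beta_0)|,
\end{equation}
because sorting is a contraction in the maximum norm. By Assumption 1(iii), $\Delta=o_p(1)$ whenever $\beta-\beta_0=O_p(n^{-1/2})$.

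Put $\zeta_j=Z_{[j]}'(\hat\theta-\theta_0)$. For any ordering and any possibly random $K$,
\begin{equation}\label{zeta}
\max_j|\zeta_j|=o_p(1),\qquad \sum_{j\le n}\zeta_j^2=O_p(1),\qquad \sum_{j\le K}\zeta_j^2=o_p(1)\ \text{ if }K/n\to_p0 .
\end{equation}
The last claim follows from $n^{-1}\sum_{j\le K}\|Z_{[j]}\|^2\le MK/n+n^{-1}\sum_i\|Z_i\|^21\{\|Z_i\|^2>M\}$, valid for every $M$.

\subsection{Proofs of the Example and the Corollary}

\begin{proof}[Proof of the Example]
(i) For $K\le n$, $b_n(K)\asymp(K/n)^a\int_0^{L_K}\varphi^{-a}$. In the three cases the integral has order $1$, $\log(eK)$ and $L_K^{1-a(q-2)}$. Solving $\sqrt Kb_n(K)\asymp1$ gives $\rho_n$. For the second claim, take $h=n^{-q/(2a(q-1)+q)}$ in Theorem \ref{T3}. The exponent obtained is smaller than both exponents in $\rho_n$, because $2a(q-1)+q$ exceeds both $(2a+1)(q-1)$ and $q(a+1)$.

(ii) Mills' ratio gives $|G(t)|\asymp e^{-Q(t)^2/2}\asymp t^a(\log 1/t)^{a/2}$ and $\pi(t)=t^{a+o(1)}$ as $t\to0$. A function with $p$ continuous derivatives is either asymptotic to a multiple of $t^r$ for an integer $r\le p$, or is $o(t^p)$. The first alternative is impossible here, and the second forces $p<a$. The rate follows from (i), since $b_n$ is monotone in $\pi$.

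(iii) Here $\pi=0$ on some interval $(0,t_0]$, so $K_n\ge\lfloor t_0n\rfloor$.
\end{proof}

\begin{proof}[Proof of the Corollary]
The proof of Theorem \ref{T2}(i) applies with any fixed bound on $E|U|^q$. So the interval has length $O_p(c_n\rho_n)$ and contains $\mu_0$ with probability tending to one. Projection onto an interval containing $\mu_0$ cannot increase the distance to $\mu_0$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Write $K=\hat K$, $L=L_K$ and $a_j=a_j(K)$, and write the subscript $j$ for $[j]$. The ordering and $K$ are $\F$-measurable. Take $w_j,g_j$ from Lemma \ref{L1} and $\tilde U_j,U_j^*,D_j^*$ from Lemma \ref{L2}. Given $\F$, the $\tilde U_j$ are i.i.d.\ with the law of $U$. Expectations of functions of the generic variable $U$ are taken with $K$ held fixed.

Put $e=\bar Y-\mu_0$. Then $e\to_pe_0=E[U\mid D=1]$ and $R_j=D_j(U_j-e-\zeta_j)$. By (\ref{est}) and Lemma \ref{L1}(i),
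\[
\hat\mu-\mu_0=e+\sum_{j\le K}g_j(R_j)=A(e)+B(e)+C_1+C_2,
\]
where
\begin{align*}
A(x)&=\sum_{j\le K}\{g_j(\tilde U_j-x)-Eg_j(U-x)\},\\
B(x)&=x+E[(-L)\vee((U-x)\wedge L)],\\
C_1&=\sum_{j\le K}\{g_j(\tilde U_j-e-\zeta_j)-g_j(\tilde U_j-e)\},\\
C_2&=\sum_{j\le K}\{g_j(R_j)-g_j(\tilde U_j-e-\zeta_j)\}.
\end{align*}

\textbf{First step: bounds for the four terms.} Fix a large $M\ge1$. Bounds involving $e$ or $\zeta_j$ are stated on the event $|e|+\max_j|\zeta_j|\le M$. Since $EU=0$ and $L^{q-1}=\sqrt K$,
\begin{equation}\label{bB}
\sqrt K|B(e)|\le E\bigl[(|U|+M)^q1\{|U|+M>L\}\bigr].
\end{equation}
The function $A$ is absolutely continuous, with derivative $-\sum_j\{w_j(\tilde U_j-x)-Ew_j(U-x)\}$. By Lemma \ref{L1}(iii), for every interval $I\subset[-M,M]$,
\begin{equation}\label{bA}
\begin{gathered}
E[KA(0)^2\mid\F]\le2E[U^2\varphi(U)],\\
E\Bigl[\sqrt K\sup_{x,x'\in I}|A(x)-A(x')|\Bigm|\F\Bigr]\le|I|\{C_ME\varphi(U)\}^{1/2}.
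\end{gathered}
\end{equation}
By the Cauchy--Schwarz inequality and the same lemma,
\begin{equation}\label{bC1}
KC_1^2\le\sum_{j\le K}\zeta_j^2\cdot K\sum_{j\le K}\sup_{|y-\tilde U_j|\le M}w_j(y)^2=O_p(1)\sum_{j\le K}\zeta_j^2 .
\end{equation}
The $j$th term of $C_2$ vanishes if $D_jD_j^*=1$. With $\lambda_j=(M+|\tilde U_j|+D_j|U_j|)^{q-1}/\sqrt K$, Lemma \ref{L1}(ii) therefore gives
\begin{equation}\label{bC2}
\sqrt K|C_2|\le4\Psi(K)+4\sum_{j\le K}(1-D_j^*)(a_j\wedge\lambda_j).
\end{equation}
Note that $E[1-D_j^*\mid\F]=s_j$.

\textbf{Second step: the remainders vanish.} By Lemma \ref{L3}(ii), $K\to_p\infty$, while $K/n$, $\Psi(K)$ and $\max_{j\le K}s_j$ tend to zero in probability. By (\ref{zeta})--(\ref{bC1}), the terms $B(e)$, $A(e)-A(e_0)$ and $C_1$ are $o_p(K^{-1/2})$.

For $C_2$, fix $c\in(0,1)$. At most $L^q/c$ indices have $a_j>c$. When $L$ is large, $\lambda_j>c$ implies $|\tilde U_j|>cL/3$ or $D_j|U_j|>cL/3$. If $D_j=1$ and $s_j\le1/2$, the conditional law of $U_j$ is at most twice the law of $U$. Hence, with probability tending to one,
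\[
\Pr\bigl(\max_{j\le K}a_j\wedge\lambda_j>c\bigm|\F\bigr)\le3c^{-1}L^q\Pr(|U|>cL/3),
\]
and the right side tends to zero because $E|U|^q<\infty$. We may thus replace $a_j\wedge\lambda_j$ by $a_j\wedge c$ in (\ref{bC2}).

The resulting sum has conditional mean $\psi_c(K)$, in the notation of Lemma \ref{L3}. Apply Lemma \ref{L3}(i) with $x=\sqrt c$, and then Markov's inequality given $\F$. For every $M_1$,
\[
\limsup_n\Pr(\sqrt K|C_2|>5c^{1/4})\le\limsup_n\Pr(\sqrt n\|\tilde\beta-\beta_0\|>M_1)+4(2M_1+1)^d\sqrt c+c^{1/4}.
\]
Letting $c\to0$ and then $M_1\to\infty$ gives $\sqrt KC_2\to_p0$.

\textbf{Third step: the normal limit.} If $V,V'$ are independent with law $F$, then
\begin{equation}\label{sig}
\sigma^2(F)=\frac12E\int_V^{V'}\!\!\int_V^{V'}\min\{\varphi(y),\varphi(y')\}\,dy\,dy'.
\end{equation}
The double integral is continuous in $(V,V')$ and lies between $(V-V')^2$ and $C(1+|V|^q+|V'|^q)$. Thus $0<\sigma^2<\infty$.

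The law of $A(e_0)$ given $\F$ depends only on $K$, so it suffices to treat nonrandom $K\to\infty$. Let $u=U-e_0$ have distribution function $F$. Since $g_j(u)=\int w_j(y)(1\{u>y\}-1\{0>y\})dy$,
\[
K\,\mathrm{Var}A(e_0)=\iint_{[-L,L]^2}\frac{K\,[F(y\wedge y')-F(y)F(y')]}{m_K(y)\vee m_K(y')}\,dy\,dy'\to\sigma^2 .
\]
Here dominated convergence applies because $K/m_K\le2\varphi$ on $[-L,L]$. By Lemma \ref{L1}, for every $c>0$,
\[
K\sum_jE\bigl[g_j(u)^21\{\sqrt K|g_j(u)|>c\}\bigr]\le2E\bigl[u^2\varphi(u)1\{2|u|\varphi(u)>c\sqrt K\}\bigr]\to0,
\]
and $\max_j\sqrt K|Eg_j(u)|\to0$. Lindeberg's theorem gives $\sqrt KA(e_0)\to_dN(0,\sigma^2)$.

\textbf{Fourth step: the variance estimator.} By (\ref{sig}), $\sigma^2(\cdot)$ is continuous under weak convergence together with convergence of the $q$th absolute moment. By the law of large numbers, the empirical law of $(\tilde U_j-e_0)_{j\le K}$ converges to $F$ in this sense, in probability. It remains to show that
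\[
K^{-1}\sum_{j\le K}|R_j-\tilde U_j+e_0|^q\to_p0 .
\]
The terms with $D_jD_j^*=1$ are uniformly $o_p(1)$. Every other term is at most
\[
C(1-D_jD_j^*)(1+|U_j^*|^q+D_j|U_j|^q).
\]
If $D_j=0$, this has bounded conditional mean. There are at most $\sqrt K\Psi(K)\le\sqrt K$ such indices, since $a_j\ge K^{-1/2}$. If $D_j=1$ and $s_j\le1/2$, the conditional mean is at most $C'E[(1+|U|^q)1\{\varepsilon\ge w\}]$ evaluated at $w=W_j$. This tends to zero uniformly in $j\le K$, because $\max_{j\le K}s_j\to_p0$. \qed

\subsection{Proof of Theorem \ref{T2}}

\textbf{Part (i).} The bound on $\hat K$ is Lemma \ref{L3}(iii). Along the sequence of models, $e=O_p(1)$, because $E|U|\le1$ and $\Pr(D=1)>0$ is fixed. Also (\ref{zeta}) holds. The bounds (\ref{bB})--(\ref{bC2}) do not use $\eta\to0$, and their constants are controlled by $E|U|^q\le1$. So $A(e)$, $B(e)$ and $C_1$ are $O_p(\hat K^{-1/2})$. In (\ref{bC2}), $\Psi(\hat K)\le1$, and the sum has conditional mean at most $\psi_1(\hat K)$. This is $O_p(1)$ by Lemma \ref{L3}(i) with $c=1$ and $x$ large.

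\textbf{Part (ii).} Represent $\varepsilon=F_\varepsilon^{-1}(1-V)$ with $V$ uniform and independent of $(X,Z)$. Then $D=1\{V>\pi(T)\}$ almost surely. Put
\[
K=K_n+1,\qquad r=K^{-1/2},\qquad \kappa=2^{-q-4}.
\]
Take $y_1,\dots,y_K$ from Lemma \ref{L1}, and set $y_0=0$. Let $v_0=0$, $v_j=\pi((j+1)/n)\wedge\frac12$ and $I_j=(v_{j-1},v_j]$. For $0\le y\le L_K$ and $1\le j\le K$, we have $y_j\ge y$ exactly when $j\le m_K(y)$. Since $m_K(y)+1\ge K/\varphi(y)$,
\[
\sum_{j=1}^Ky_j|I_j|=\int_0^{L_K}v_{m_K(y)}\,dy\ge\tfrac12b_n(K)>\tfrac12r .
\]
Choose $\lambda\in(0,2\kappa)$ so that the numbers $u_j=\lambda|I_j|$ satisfy $\sum_jy_ju_j=\kappa r$. For $j\ge1$ let $p_j=u_jy_j^{1-q}/r$. Then $\sum_{j\ge1}p_j\le\sum_jp_jy_j^q=\kappa$, so $p_0=1-\sum_{j\ge1}p_j\ge1/2\ge\lambda$.

We define two models in which $Y^*-Z'\theta_0=y_\ell$ for a random label $\ell\in\{0,\dots,K\}$, with $(V,\ell)$ independent of $(X,Z)$. Under $P_0$, $\ell$ is independent of $V$ and has probabilities $(p_j)$. Under $P_1$, given $V\in I_j$, conditional probability $\lambda$ is moved from label $0$ to label $j$, and nothing else changes.

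The two intercepts $Ey_\ell$ differ by $\sum_jy_ju_j=\kappa r$. Under either model,
\[
Ey_\ell^q\le\kappa+L_K^{q-1}\kappa r=2\kappa .
\]
Hence $U=y_\ell-Ey_\ell$ has $E|U|^q\le2^{q+1}\kappa\le1$, and both models lie in $\mathcal P$.

Suppose that $\ell$ itself is observed when $D=1$, which can only add information. The law of $(D,X,Z)$ is the same in both models. Given the regressors, with $T=t$, the event $\{D=1,\ell=j\}$ has probability $(1-\pi(t))p_j$ under $P_0$. Under $P_1$ this increases by
\[
e_j(t)=\lambda|I_j\cap(\pi(t),1]|\le u_j
\]
for $j\ge1$, and decreases by $\sum_je_j(t)$ for $j=0$. If $e_j(t)>0$, then $\pi(t)<v_j$, so $\pi(t)<1/2$ and $t<2j/n$. Omit the indices with $u_j=0$. The chi-square divergence of one observation satisfies
\[
n\chi^2\le4\sum_j\frac{ju_j^2}{p_j}+8K\Bigl(\sum_ju_j\Bigr)^2\le4r\sum_j(jy_j^{q-2})y_ju_j+8\kappa^2\le4\kappa+8\kappa^2<\frac1{10},
\]
where we used $y_j\ge1$ and $jy_j^{q-2}\le K$.

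The Kullback--Leibler divergence of the samples is at most $n\chi^2$. By Pinsker's inequality their total variation distance is below $1/2$. Every estimator therefore errs by at least $\kappa r/2\ge\kappa\rho_n/3$ with probability at least $1/4$ under one of the two models. \qed

\subsection{Proof of Theorem \ref{T3}}

Let $v=\pi(h)$, which we may assume positive, and put $\alpha=v^{1-1/q}/4$. Take $V$ as above and an independent $\xi\sim N(0,1)$. With $\tau=(E|\xi|^q)^{-1/q}/2$, define
\[
U=\tau\xi+(\alpha/v)(1\{V\le v\}-v).
\]
Then $EU=0$, and $E|U|^q\le1$ by Minkowski's inequality. Since the weights sum to one,
\[
\tilde\mu-\mu_0=\tau\|\omega\|\bar\xi-\alpha+\Lambda,\qquad \Lambda=(\alpha/v)\sum_{i:D_i=1}\omega_i1\{V_i\le v\},
\]
where $\bar\xi$ is standard normal and independent of $\F$ and $\Lambda$ jointly.

A selected observation with $V_i\le v$ has $T_i<h$. For every selected observation, $\Pr(V_i\le v\mid\F)\le v$. Hence $E[|\Lambda|\mid\F]\le\alpha\|\omega\|\sqrt{N_h}$, where $N_h=\#\{i:T_i<h\}$. The event $N_h\le2nh$ has probability at least $1/2$, and on it there are two cases.

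If $\|\omega\|\le(32nh)^{-1/2}$, then $|\Lambda|\le\alpha/2$ and $\bar\xi\le0$ hold together with conditional probability at least $1/4$. The absolute error is then at least $\alpha/2$.

Otherwise, use $\Pr(|\bar\xi+x|\ge1)\ge\Pr(|\bar\xi|\ge1)>1/4$, valid for all $x$. It shows that the absolute error is at least $\tau(32nh)^{-1/2}$ with conditional probability at least $1/4$. \qed

\subsection{Proof of Theorem \ref{T4}}

Put $N=nh_n$, $J=\lfloor2N\rfloor$, $x_j=\hat T_j/\hat h$ and $f=kz$. Assumption 4(iv) implies $h_n\to0$. With probability tending to one, $f(x_j)=0$ for all $j\ge J$.

\textbf{First step: the rank errors.} Sorting is also a contraction in the Euclidean norm. Hence
\[
\sum_{j\le n}(W_{[j]}-W_{(j)})^2\le4\sum_{i\le n}\{X_i'(\hat\beta-\beta_0)\}^2=O_p(1).
\]
By (\ref{sort}), for $j\le J$ both $W_{[j]}$ and $W_{(j)}$ are at least $W_{(J)}-2\Delta\to_p\infty$. So $\max_{j\le J}T_{[j]}$ and $\max_{j\le J}s_{[j]}$ are $o_p(1)$. Since $f_W$ vanishes at infinity, we also have $\sum_{j\le J}(T_{[j]}-T_{(j)})^2=o_p(1)$. The beta law of $T_{(j)}$ gives $E\sum_{j\le J}(T_{(j)}-\hat T_j)^2=O(h_n^2)$. As $G$ is Lipschitz near zero,
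\begin{equation}\label{rank}
\sum_{j\le J}\{G(T_{[j]})-G(\hat T_j)\}^2=o_p(1).
\end{equation}

\textbf{Second step: few observations are unselected.} Condition on the regressors. The ordering by $X_i'\beta$ is determined by the signs of the $(X_i-X_l)'\beta$, so it takes $O(n^{2d})$ values as $\beta$ varies. Fix $c\in(0,1)$. A fixed set of $J$ observations, all with $s_i\le4^{-1/c}$, contains at least $cJ$ unselected ones with probability at most $2^J4^{-J}$. Since $J/\log n\to\infty$, a union bound gives $\sum_{j\le J}(1-D_{[j]})=o_p(N)$.

Convergence of Riemann sums now gives
\[
N^{-1}\sum_jD_{[j]}f(x_j)z(x_j)'\to_p\Gamma,\qquad N^{-1}\sum_jD_{[j]}f(x_j)x_j^{p+1}\to_p\nu,
\]
and $\Gamma$ is positive definite.

Put $\xi_i=D_i(U_i-G(T_i))$ and $\hat H=\mathrm{diag}(1,\hat h,\dots,\hat h^p)$. In the normal equations, replace $G(T_{[j]})$ by $G(\hat T_j)$ and drop $\zeta_j$. By (\ref{zeta}), (\ref{rank}) and the Cauchy--Schwarz inequality, this changes the weighted sums by $o_p(\sqrt N)$. Taylor's formula for $G$ at zero and $Nh_n^{2p+2}=O(1)$ then yield
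\begin{equation}\label{expand}
\sqrt N\Bigl[\hat H(\hat\gamma-\gamma^0)-h_n^{p+1}\frac{G^{(p+1)}(0)}{(p+1)!}\Gamma^{-1}\nu\Bigr]=\frac{\Gamma^{-1}+o_p(1)}{\sqrt N}\sum_jf(x_j)\xi_{[j]}+o_p(1).
\end{equation}
It suffices to prove
\begin{equation}\label{noise}
N^{-1/2}\sum_jf(x_j)\xi_{[j]}\to_dN(0,EU^2\,\Gamma^*).
\end{equation}
Indeed, $\sqrt N\hat H(\hat\gamma-\gamma^0)$ is then bounded in probability, so $\hat H$ may be replaced by $H_n$ in (\ref{expand}).

\textbf{Third step: case (a).} Given $\F$, the $\xi_{[j]}$ are independent and centered. For selected $j\le J$, the conditional law of $U_{[j]}$ has density at most $1/(1-s_{[j]})$ with respect to the law of $U$. So the conditional variances tend to $EU^2$ uniformly, and Lindeberg's condition holds. By the second step, the cumulated variances up to $Nx$, divided by $N$, tend to $xEU^2$.

The invariance principle for independent triangular arrays under Lindeberg's condition (Prokhorov, 1956) shows that $\mathbb M_n(x)=N^{-1/2}\sum_{j\le Nx}\xi_{[j]}$ converges weakly on $[0,2]$ to $(EU^2)^{1/2}\mathbb B$, where $\mathbb B$ is a Brownian motion. Summation by parts writes the left side of (\ref{noise}) as
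\begin{equation}\label{abel}
\sum_{j<J}\{f(x_j)-f(x_{j+1})\}\,\mathbb M_n(j/N).
\end{equation}
Now $\max_{j\le J}|x_j-j/N|\to_p0$, and $f$ has bounded variation. Pass to an almost sure representation of $(\mathbb M_n,\hat h/h_n)$. Then (\ref{abel}) is, up to $o(1)$, a Riemann--Stieltjes sum for $-(EU^2)^{1/2}\int_0^2\mathbb B\,df=(EU^2)^{1/2}\int_0^1f\,d\mathbb B$. This proves (\ref{noise}).

\textbf{Fourth step: case (b).} The third step applies to the ordering by $W_i$, so it is enough to compare the two orderings. If $f_W$ has Lipschitz constant $C$, then $1-F_W\ge f_W^2/(2C)$. Hence $\sqrt{1-F_W}$ is Lipschitz.

Choose constants $\epsilon_n=o(\sqrt{h_n})$ with $\Pr(2\Delta\le\epsilon_n)\to1$, and let $E_j=\{i:|W_i-W_{(j)}|\le\epsilon_n\}$. When $2\Delta\le\epsilon_n$, (\ref{sort}) shows that the top-$j$ sets of the two orderings differ only within $E_j$. Since $T_{(J)}/h_n\to_p2$, we have $|T_i-T_{(j)}|=o_p(h_n)$ uniformly over $i\in E_j$ and $j\le J$. Chebyshev's inequality and monotonicity give
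\[
\sup_{0\le x\le4}|N^{-1}\#\{i:T_i\le xh_n\}-x|\to_p0 .
\]
Therefore $\max_{j\le J}|E_j|=o_p(N)$.

Every top-$j$ set belongs to the family $\mathcal A$ of sets
\[
\{i:X_i'\beta>w,\ \text{or }X_i'\beta=w\text{ and }i\le i_0\},
\]
whose VC dimension is bounded in terms of $d$. Given $\mathbf X=(X_i)_{i\le n}$, the sets $E_j$ are fixed and the $\xi_i$ are independent and centered, with variances at most $EU^2$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4) gives
\[
E\Bigl[\max_{A\in\mathcal A}\Bigl|\sum_{i\in A\cap E_j}\xi_i\Bigr|\Bigm|\mathbf X\Bigr]\le C_d\,(|E_j|\,EU^2)^{1/2}.
\]
In case (b), the coefficients in (\ref{abel}) are nonrandom and have a bounded sum of norms. By Markov's inequality, the two orderings give values of (\ref{abel}) that differ by $o_p(1)$. \qed

\subsection{Several lemmas}

\begin{lemma}\label{L1}
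Fix $K$ and write $L=L_K$. For $1\le j\le K$ define
\[
y_j=L\wedge(K/j)^{1/(q-2)},\qquad w_j(y)=\frac{1\{|y|\le y_j\}}{m_K(y)},\qquad g_j(u)=\int_0^uw_j(y)\,dy,
\]
with $w_j=0$ outside $[-y_j,y_j]$. Then $\hat\mu_K=\bar Y+\sum_jg_j(R_{[j]})$, and for all $u$ and $M$:

(i) $\sum_jg_j(u)=(-L)\vee(u\wedge L)$;

(ii) $\sqrt K|g_j(u)|\le2\min\{a_j(K),|u|\varphi(u)/\sqrt K\}$ and $a_j(K)\le(q-1)\sqrt Kg_j(L)$;

(iii) $K\sum_jg_j(u)^2\le2u^2\varphi(u)$ and $K\sum_j\sup_{|y-u|\le M}w_j(y)^2\le C_M\varphi(u)$, where $C_M$ depends only on $M$ and $q$.
\end{lemma}

\begin{proof}
We have $y_j\ge1$ and $y_j^{q-1}=\sqrt Ka_j(K)$. For $|y|\le L$, the conditions $|y|\le y_j$, $j\varphi(y)\le K$ and $j\le m_K(y)$ are equivalent. This gives the formula for $\hat\mu_K$ and (i).

On the same range, $\varphi/K\le1/m_K\le2\varphi/K$. Together with $y_j^{q-1}/(q-1)\le\int_0^{y_j}\varphi\le y_j^{q-1}$, this gives (ii).

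For $|y|,|y'|\le L$, $\sum_jw_j(y)w_j(y')=1/(m_K(y)\vee m_K(y'))$. Integrating gives the first part of (iii). Finally, if $|y-u|\le M$, then $1/C\le\varphi(y)/\varphi(u)\le C$ with $C=(1+M)^{q-2}$. The supremum of $w_j$ is thus at most $2C\varphi(u)/K$, and it vanishes unless $j\le CK/\varphi(u)$.
\end{proof}

\begin{lemma}\label{L2}
Let $(\varepsilon_i^*,U_i^*)$ be i.i.d.\ copies of $(\varepsilon,U)$, independent of everything else, and let $D_i^*=1\{W_i>\varepsilon_i^*\}$. Put $\tilde U_i=U_i$ if $D_iD_i^*=1$, and $\tilde U_i=U_i^*$ otherwise. Given $\F$, the $\tilde U_i$ are i.i.d.\ with the law of $U$.
\end{lemma}

\begin{proof}
Given $\F$, the vectors $(\varepsilon_i,U_i,\varepsilon_i^*,U_i^*)$ are independent across $i$. If $D_i=0$, then $\tilde U_i=U_i^*$. If $D_i=1$ and $W_i=w$, then
\[
\Pr(\tilde U_i\in A\mid\F)=\Pr(\varepsilon<w)\Pr(U\in A\mid\varepsilon<w)+\Pr(U\in A,\varepsilon\ge w)=\Pr(U\in A).\qedhere
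\]
\end{proof}

\begin{lemma}\label{L3}
Let Assumptions 1 and 2 hold, and put $\psi_c(K)=\sum_{j\le K}s_{[j]}(a_j(K)\wedge c)$.

(i) For all $c\in(0,1]$, $x>0$ and $M_1>0$,
\[
\Pr\bigl(\Psi(\hat K)\le x/2,\ \psi_c(\hat K)\ge x\bigr)\le\Pr(\sqrt n\|\tilde\beta-\beta_0\|>M_1)+4(2M_1+1)^dc/x .
\]

(ii) $\hat K\to_p\infty$. If $\eta(K)\to0$, then $\Psi(\hat K)$, $\hat K/n$ and $\max_{j\le\hat K}s_{[j]}$ are $o_p(1)$.

(iii) Under Assumption 3, $\hat K^{-1/2}=O_p(\rho_n/\eta(K_n))$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of points of $n^{-1/2}\mathbb Z^d$ within $M_1/\sqrt n$ of $\beta_0$. It is nonrandom and has at most $(2M_1+1)^d$ elements. A superscript $\beta$ refers to the ordering by $X_i'\beta$ for a fixed $\beta\in\mathcal B$. Given $\mathbf X$, this ordering is fixed and the $1-D_i$ are independent with means $s_i$.

(i) Let $K^*$ be the least $K\le n$ with $\psi_c^\beta(K)\ge x$, if there is one. It is a function of $\mathbf X$. Suppose the event in question occurs with $\tilde\beta=\beta$. Then $\hat K\ge K^*$. Since $\Psi^\beta$ is nondecreasing,
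\[
\sum_{j\le K^*}(1-D^\beta_{[j]})(a_j(K^*)\wedge c)\le x/2 .
\]
Given $\mathbf X$, the left side has mean $\psi=\psi_c^\beta(K^*)\ge x$ and variance at most $c\psi$. By Chebyshev's inequality, the display has probability at most $4c/x$. Now sum over $\mathcal B$.

(ii) Fix $K$. Since $W_{(K)}\to_p\infty$, (\ref{sort}) gives $\max_{\beta\in\mathcal B}\sum_{j\le K}s^\beta_{[j]}\to_p0$. A union bound over $\mathcal B$, followed by $M_1\to\infty$, shows that $\Pr(\Psi(K)=0)\to1$. Hence $\Pr(\hat K\ge K)\to1$.

If $\eta\to0$, then (\ref{rule}) gives $\Psi(\hat K)+\hat K/n\to_p0$. So $W_{(\hat K)}\to_p\infty$, and (\ref{sort}) gives the last claim.

(iii) Represent the $T_{(j)}$ as ratios of sums of exponential variables. The strong law then shows that $\max_jnT_{(j)}/j=O_p(1)$. For large $M\ge1$ and large $n$, the event
\[
\mathcal E=\bigl\{T_{(j)}\le Mj/n\text{ for all }j,\ \ 2M_1\max_i\|X_i\|\le\sqrt n\,\delta_n\bigr\}
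\]
therefore has probability close to one. On $\mathcal E$, (\ref{sort}) and Assumption 3 give
\[
s^\beta_{[j]}\le C_0[\pi(C_0Mj/n)+1/n]\qquad(j\le n,\ \beta\in\mathcal B).
\]
This bound is trivial when $Mj\ge n$.

Put $\eta_n=\eta(K_n)$ and $K=\lfloor\tau\eta_n^2K_n\rfloor$, where $0<\tau\le1/(C_0M)$. If $K=0$, then $\hat K\ge\tau\eta_n^2K_n$ automatically. Suppose $K\ge1$. By Lemma \ref{L1}(ii) and the monotonicity of $\pi$,
\begin{align*}
\sum_{j\le K}a_j(K)\pi\Bigl(\frac{C_0Mj}n\Bigr)&\le(q-1)\sqrt K\int_0^{L_K}\pi\Bigl(\frac{C_0MK}{n\varphi(y)}\Bigr)dy\\
&\le(q-1)\sqrt K\,b_n(K_n)\le(q-1)\sqrt\tau\,\eta_n .
\end{align*}
Also $K/n\le\tau\eta_n$. Thus, on $\mathcal E$, $E[\Psi^\beta(K)+K/n\mid\mathbf X]\le C\sqrt\tau\,\eta_n$, where $C$ depends only on $q$ and $C_0$.

If $\hat K<K$, then $\Psi(K)+K/n>\eta(K)\ge\eta_n$. Markov's inequality gives
\[
\Pr(\hat K<K)\le\Pr(\tilde\beta\notin\mathcal B)+\Pr(\mathcal E^c)+C(2M_1+1)^d\sqrt\tau .
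\]
Choose $M_1$ and $M$ large and then $\tau$ small. Since $K\ge\tau\eta_n^2K_n/2$, the claim follows.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. and M. M. A. Schafgans (1998). Semiparametric estimation of the intercept of a sample selection model. \emph{Review of Economic Studies} 65, 497--517.

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics} 181, 92--116.

Arulampalam, W., V. Corradi and D. Gutknecht (2023). Intercept estimation in nonlinear selection models. \emph{Econometric Theory}, doi:10.1017/S0266466623000105.

Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. \emph{Annals of Statistics} 2, 1034--1039.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32, 189--218.

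Chaudhuri, S., J. Li and T. A. Courtade (2025). Robust estimation under heterogeneous corruption rates. arXiv:2508.15051.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 607--617.

Goh, C. (2018). Rate-optimal estimation of the intercept in a semiparametric sample-selection model. arXiv:1710.01423.

Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.

Heckman, J. J. (1990). Varieties of selection bias. \emph{American Economic Review} 80, 313--318.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

Klein, R., C. Shen and F. Vella (2015). Estimation of marginal effects in semiparametric selection models with binary outcomes. \emph{Journal of Econometrics} 185, 82--94.

Ma, T., K. A. Verchand, C. Gao and R. J. Samworth (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.

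Manski, C. F. (1989). Anatomy of the selection problem. \emph{Journal of Human Resources} 24, 343--360.

Pan, Z. (2023). On semiparametric estimation of the intercept of the sample selection model: a kernel approach. arXiv:2302.05089.

Prokhorov, Yu. V. (1956). Convergence of random processes and limit theorems in probability theory. \emph{Theory of Probability and Its Applications} 1, 157--214.

Schafgans, M. M. A. and V. Zinde-Walsh (2002). On intercept estimation in the sample selection model. \emph{Econometric Theory} 18, 40--50.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par}

\end{document}
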